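# Sharp Limits of Step Size Selection for Distributed Tracking of Slowly Varying Loads in Radial DC Microgrids

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xie, Nazari, Wang, Yin, and Chen track the optimal load allocation of a radial DC microgrid by a distributed gradient recursion with an optimized step size. This paper determines how far its mean-square error can lie from that of the centralized Kalman filter, and how much of the gap disappears when each line has its own step size. The loads are independent driftless Gaussian random walks with variances proportional to the feeder capacities, the Gaussian observation noise is white with equal variance on all lines, and errors are compared in the limit of slow load variation. Let $n$ be the number of feeders and $\vartheta$ the largest ratio of line loss to balancing cost over all flows. Under any fixed bound on $\vartheta$, the best common step size loses a worst-case factor of order exactly $n^{1/6}$. Explicit line step sizes lose at most $21(1+\vartheta)^{1/2}$ on every radial network, whatever its size, degrees, or condition number, and at most $62(1+\vartheta)^{1/4}$ when the line resistances are equal. No choice of line step sizes improves either exponent. The upper bounds rest on a dimension-free trace inequality for trees that fails for general quadratic objectives.**

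***Index Terms*—DC microgrids, distributed tracking, step size selection, Kalman filter, lower bounds, trace inequalities.**

## NOMENCLATURE

*OLTA*: Optimal load tracking and allocation

*DC*: Direct current

*MG*: Microgrid

*KF*: Kalman filter

## I. INTRODUCTION

DC microgrids (MGs) that supply trolleybuses and charging stations must share a fluctuating demand among their feeders while limiting line losses. Building on the model of [2], Xie *et al.* [1] treated this optimal load tracking and allocation (OLTA) problem as one of adaptive filtering. In their algorithm, every line corrects its current using local data and a step size common to the whole network. They computed the steady-state error and characterized the step size that minimizes it. Later work considered adaptive step sizes [3] and Markovian targets [4]. The optimization in [1] does not tell us how much a different algorithm could gain.

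Tracking of random walks has a long history. The small-gain error equation and the optimal full matrix gain are classical [5], [6], but that gain is generally dense and so is not distributed. Individual gains for the coordinates were compared experimentally with the Kalman filter (KF) in [7]. Reference [8] designs Kalman-inspired online optimizers that apply one scalar filter to all coordinates. Minimax lower bounds under drift are proved in [9] for gradient-variation budgets and in [10] for scalar Gaussian models. For a constant parameter, distributed estimators can be asymptotically efficient [11]. To our knowledge, no earlier result bounds the ratio between the error of a diagonal gain and the KF error uniformly over radial networks.

This paper finds the worst-case order of that ratio. We use the Gaussian model of *Assumption 2.2* and, unless stated otherwise, the limit of slow load variation. The results depend on the number $n$ of feeders and the loss ratio $\vartheta$ defined in (2).

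1) The best common step size loses at most $(2^{2/3}/3+o(1))n^{1/6}\sqrt{1+\vartheta}$ relative to the KF. Both the exponent and the constant are attained as $\vartheta\to0$.
2) One step size per line removes the dependence on $n$, with no additional state or message. The loss is at most $21\sqrt{1+\vartheta}$, and at most $62(1+\vartheta)^{1/4}$ for equal resistances.
3) Lower bounds over all constant line step sizes match both powers of $\vartheta$.
4) The network structure is essential. For a general quadratic objective in dimension $N$, every diagonal gain can lose a factor of order $N^{1/6}$.

The main tool is the inequality $\sum_e\sqrt{K_{ee}(K^2)_{ee}}\le21\operatorname{Tr}K^{3/2}$ for the inverse Hessian $K$ of any radial network, together with a truncated version. Comparing such traces with the masses of cells is an idea from Luecking's work on Toeplitz operators [12]. Related estimates for Dirichlet spaces and for Hardy operators on trees appear in [13], [14]. Factoring a tree kernel into upward and downward parts to obtain a weak-type bound is in the spirit of Rochberg and Taibleson [15]. The estimates needed here are proved directly.

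Section II formulates the problem. Section III introduces the centralized benchmark and the algorithms. Section IV states the bounds, Section V works out examples, and Section VI concludes. The remaining proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_p$ is the $\ell^p$ norm or its induced norm. The semidefinite order is $\preceq$, and $\mathbf 1$ is the all-ones vector. For a diagonal matrix $D$, we write $D_e=D_{ee}$.

## II. PROBLEM FORMULATION

### A. Motivating Scenario

Consider two districts joined by a trunk line. The optimal trunk current responds to the aggregate demand of a district, so it moves quickly. The optimal current on a line serving a single feeder moves much less. A large step size injects noise through every such line, while a small one leaves the trunk lagging. Separate step sizes are a natural remedy, but it is not evident that they suffice, because an error on one line spreads to the others.

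### B. Mathematical Formulation and Assumptions

We use the model of [1]. The supply currents $u$, line currents $x$, and loads $\ell$ satisfy $u=Mx+\ell$. The objective is $\frac12(x^\top Rx+u^\top Qu)$.

*Assumption 2.1:* The network is radial, that is, $M\in\mathbb R^{n\times(n-1)}$ is the incidence matrix of a tree. The matrices $R$ and $Q$ are diagonal and positive definite.

Define
$$B=M^\top QM,\qquad G=R+B,\qquad K=G^{-1},\qquad W=KBK .$$
The optimal flow and its observation are
$$x^*(k)=-KM^\top Q\ell(k),\qquad y(k)=Gx^*(k)+d(k).\tag{1}$$

*Assumption 2.2:* The vectors $d(k)\sim N(0,\sigma^2I)$ and $\ell(k+1)-\ell(k)\sim N(0,\delta^2Q^{-1})$, $k\ge0$, are mutually independent, with $\sigma,\delta>0$. Initial values are deterministic.

Without losses, the optimal supplies are proportional to $1/Q_i$, so we call $1/Q_i$ the capacity of feeder $i$. *Assumption 2.2* makes the load variance proportional to the capacity. It includes the setting of [1, Example 5.2], where $Q=I$. The increments of $x^*$ have covariance $\delta^2W$.

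The *loss ratio* of the network is
$$\vartheta=\max_{x\ne0}\frac{x^\top Rx}{x^\top Bx}.\tag{2}$$
It compares the line loss of a flow with the balancing cost of the supply changes that the flow produces.

### C. A DC MG Example

*Example 2.1:* Let $Q=I$, and let $T_e$ be the set of nodes on one side of line $e$. The $e$th column of $MB^{-1}$ is $\pm(\mathbf 1_{T_e}-|T_e|\mathbf 1/n)$. Taking inner products gives
$$(B^{-1})_{ef}=\pm\big(|T_e\cap T_f|-|T_e||T_f|/n\big).\tag{3}$$
For the six-feeder Junbaose trolleybus network of [1], this yields $\vartheta\le\operatorname{Tr}(RB^{-1})=11.24/6<2$.

## III. CENTRALIZED OPTIMALITY AND DISTRIBUTED ALGORITHMS

### A. Centralized Benchmark

Under *Assumption 2.2*, the KF minimizes $E\|x(k)-x^*(k)\|^2$ over all functions $x(k)$ of $y(0),\dots,y(k-1)$. Its steady-state error $V_{\rm KF}$ is therefore a lower bound for every such algorithm, distributed or not. Put
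$$v_*=\operatorname{Tr}(KB^{1/2}K).$$
Since $G\preceq(1+\vartheta)B$ and the square root is operator monotone,
$$\operatorname{Tr}K^{3/2}=\operatorname{Tr}(KG^{1/2}K)\le\sqrt{1+\vartheta}\;v_* .\tag{4}$$

### B. Distributed Algorithms

For a constant diagonal matrix $D$, consider
$$x(k+1)=x(k)+D\big(y(k)-Gx(k)\big).\tag{5}$$
The algorithm of [1] is the case $D=\mu I$. Every diagonal $D$ uses the same measurements and messages. Let $V(D)=\lim_kE\|x(k)-x^*(k)\|^2$ if $I-DG$ is stable, and $V(D)=\infty$ otherwise.

For a positive diagonal $\Gamma$, let $v(\Gamma)=\operatorname{Tr}S$, where
$$\Gamma GS+SG\Gamma=\Gamma^2+W.\tag{6}$$
The following lemma is the standard small-gain reduction [5], in the form needed here.

*Lemma 3.1:* Under *Assumptions 2.1* and *2.2*, let $\rho=\delta/\sigma$.

1) $\sigma\delta v_*\le V_{\rm KF}\le\sigma\delta v_*+\delta^2\operatorname{Tr}W$.
2) Every stabilizing $D$ is positive definite. For each positive diagonal $\Gamma$, we have $V(\rho\Gamma)\ge\sigma\delta\,v(\Gamma)$, and $V(\rho\Gamma)/(\sigma\delta)\to v(\Gamma)$ as $\rho\to0$.

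Consequently, the factors lost by optimally tuned step sizes are
$$L_{\rm com}:=\lim_{\rho\to0}\inf_\mu\frac{V(\mu I)}{V_{\rm KF}}=\inf_{\mu>0}\frac{v(\mu I)}{v_*},\qquad
L_{\rm line}:=\lim_{\rho\to0}\inf_D\frac{V(D)}{V_{\rm KF}}=\inf_\Gamma\frac{v(\Gamma)}{v_*}.$$
Clearly $1\le L_{\rm line}\le L_{\rm com}$.

## IV. ERROR BOUNDS AND THEIR SHARPNESS

*Assumptions 2.1* and *2.2* are in force throughout this section.

### A. A Common Step Size

*Theorem 4.1:* Let $c_*=2^{2/3}/3$. Every network satisfies
$$L_{\rm com}=\frac{\sqrt{\operatorname{Tr}K\cdot\operatorname{Tr}(KW)}}{v_*}\le\big(c_*^2+3n^{-1/6}\big)^{1/2}\,n^{1/6}\sqrt{1+\vartheta}.\tag{7}$$
Conversely, there are networks with $Q=I$, equal resistances, and arbitrarily small $\vartheta$ for which, as $n\to\infty$,
$$L_{\rm com}=(c_*+o(1))n^{1/6},\qquad L_{\rm line}=1+o(1).$$

*Remark 4.1:* For bounded $\vartheta$ and slow variation, no algorithm improves the optimized error of [1] by more than $O(n^{1/6})$. On the networks of *Theorem 4.1*, line step sizes already achieve the entire improvement asymptotically.

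### B. One Step Size per Line

The matrices $\Gamma$ and $G$ need not commute, so (6) does not split into the modes of $G$. The next bound splits over the lines instead. It holds for any $B\succ0$ and $R\succeq0$.

*Lemma 4.1:* If $R\succeq rI$ with $r\ge0$, and $\Gamma\preceq mI$, then
$$2v(\Gamma)\le\operatorname{Tr}(\Gamma K)+\operatorname{Tr}(\Gamma^{-1}K^2)-\frac rm\operatorname{Tr}K^3.\tag{8}$$

Minimizing (8) with $r=0$ gives the rule
$$\Gamma^\circ_e=\sqrt{\frac{(K^2)_{ee}}{K_{ee}}},\qquad v(\Gamma^\circ)\le\Phi:=\sum_e\sqrt{K_{ee}(K^2)_{ee}}.\tag{9}$$
These gains depend only on the network and can be computed offline. By Cauchy–Schwarz, $\Phi\ge\operatorname{Tr}K^{3/2}$ for any positive definite $K$. On a radial network, this inequality can be reversed up to an absolute constant.

*Theorem 4.2:* Let $C=ZKZ$, where $Z$ is any positive diagonal matrix. Let $\kappa_i$ be the eigenvalues of $C$, and put $\nu_e=C_{ee}$ and $\beta_e=(C^2)_{ee}/C_{ee}$. Then
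$$\sum_e\nu_e\sqrt{\beta_e}\le21\sum_i\kappa_i^{3/2},\tag{10}$$
and, for every $m>0$,
$$\sum_e\nu_e\min\{m,\sqrt{\beta_e}\}\le43\sum_i\kappa_i\min\{m,\sqrt{\kappa_i}\}.\tag{11}$$

This leads to the main result.

*Theorem 4.3:* Every network has the following properties.

1) $L_{\rm line}\le v(\Gamma^\circ)/v_*\le21\sqrt{1+\vartheta}$.
2) With $\omega=\max_eR_e/\min_eR_e$,
$$L_{\rm line}\le62\,\omega^{3/2}(1+\vartheta)^{1/4}.$$
For $R=rI$, this bound is met by $\Gamma_e=\min\{\Gamma_e^\circ,\;r^{-1/2}(1+\vartheta)^{-1/4}\}$.
3) For all $\sigma,\delta>0$, the step sizes $D_e=\min\{\rho\Gamma^\circ_e,\|G\|^{-1}\}$ are stabilizing, and
$$V(D)\le42\sqrt{1+\vartheta}\;V_{\rm KF}+\delta^2\|G\|\operatorname{Tr}K^2 .$$
The last term can be omitted when $\rho\le\|G\|^{-1}\|K\|^{-1/2}$.

*Remark 4.2:* In parts 1) and 3), $\vartheta$ enters only through (4). The factor $\sqrt{1+\vartheta}$ may thus be replaced by $\operatorname{Tr}K^{3/2}/v_*$, which is never larger.

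### C. Lower Bounds for All Line Step Sizes

*Theorem 4.4:* For every $\vartheta_0\ge1$, there are

1) a star network with $\vartheta\le\vartheta_0$ and $L_{\rm line}\ge\vartheta_0^{1/2}/170$;
2) a star network with $R=I$, $\vartheta\le\vartheta_0$, and $L_{\rm line}\ge\vartheta_0^{1/4}/12$.

Table I collects the results.

**TABLE I. Worst-case loss to the KF over radial networks with $\vartheta\le\vartheta_0$**

| Step sizes | Networks | Loss factor |
|---|---|---|
| Common | $n$ feeders, $\vartheta_0$ fixed | $\Theta(n^{1/6})$ |
| One per line | Any size, any resistances | $\Theta((1+\vartheta_0)^{1/2})$ |
| One per line | Any size, equal resistances | $\Theta((1+\vartheta_0)^{1/4})$ |

## V. CASE STUDIES

### A. Radial Networks

In this subsection $Q=I$ and $R=rI$. For fixed $n$, the quantities $L_{\rm com}$, $\Phi$, and $v_*$ are continuous at $r=0$. We therefore compute at $r=0$, where $K=W=B^{-1}$ and $v_*=\operatorname{Tr}K^{3/2}$. The conclusions persist for sufficiently small $r=r(n)>0$.

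*Example 5.1 (Two districts):* Take two stars with $s=\lfloor(2n)^{2/3}\rfloor$ and $n-s$ nodes, and join their hubs by a trunk. Differences of leaf lines at the same hub give $n-4$ independent eigenvectors of $G$ with eigenvalue $1$. Deleting the trunk row and column leaves a matrix $\succeq I$. By interlacing, at most one eigenvalue of $K$ exceeds $1$.

By (3), $\operatorname{Tr}K=(n-2)(1-1/n)+s(n-s)/n$, so the largest eigenvalue of $K$ is $(1+o(1))s$. Hence
$$\operatorname{Tr}K\sim n,\qquad\operatorname{Tr}K^2\sim s^2,\qquad v_*\sim n+s^{3/2}\sim3n,$$
and (7) gives $L_{\rm com}\sim c_*n^{1/6}$.

Again by (3), the trunk contributes $(1+o(1))s^{3/2}$ to $\Phi$. Each line of the small star contributes at most $\sqrt3$, and each line of the large star contributes $1+o(1)$. Thus $\Phi\sim3n$ and $L_{\rm line}\to1$.

*Example 5.2 (Degree three):* A polynomial gap does not require large hubs. Let $l=2^j$. Take a complete binary tree of depth $3j$ and attach a tail of $l$ lines to each of its $l^3$ leaves, so that $n=\Theta(l^4)$. Orient all lines downward, let $T_e$ be the set of nodes below $e$, and put $s_e=|T_e|\le n/2$.

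By (3), $K_{ee}\ge s_e/2$. The tails give $\operatorname{Tr}K=\Omega(l^5)$, and a top line gives $\operatorname{Tr}K^2=\Omega(l^8)$. Also $K\preceq\bar K$, where $\bar K_{ef}=|T_e\cap T_f|$. Therefore
$$v_*\le\operatorname{Tr}\bar K^{3/2}\le\sum_e\sqrt{s_e(\bar K^2)_{ee}}.$$
Each of the $l^4$ tail lines contributes $O(l^2)$. Each of the $2^i$ lines at depth $i\le3j$ has $s_e\le n2^{-i}$ and $(\bar K^2)_{ee}\le(i+1)s_e^2+s_el^2$. These lines contribute $O(n^{3/2}+jnl)$ in total. Thus $v_*=O(l^6)$ and $L_{\rm com}=\Omega(n^{1/8})$, while $L_{\rm line}$ stays bounded by *Theorem 4.3*.

### B. An Objective Without Network Structure

*Example 5.3:* In dimension $N$, take $R=0$ and $G=B=K^{-1}$, where $K=I+N^{-1/3}\mathbf 1\mathbf 1^\top$. The solution of (6) is $S=S_1+\frac12K\Gamma^{-1}K$, where $S_1$ solves (6) with right side $\Gamma^2$. Multiplying that equation by $\Gamma^{-1}$ gives $2\operatorname{Tr}(GS_1)=\operatorname{Tr}\Gamma$. Since $G\preceq I$ and $(K^2)_{ee}\ge N^{1/3}$,
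$$v(\Gamma)\ge\tfrac12\sum_e\big(\Gamma_e+N^{1/3}/\Gamma_e\big)\ge N^{7/6}.$$
On the other hand, $v_*=N-1+(1+N^{2/3})^{3/2}\le4N$. Every diagonal gain therefore loses at least $N^{1/6}/4$, and (10) fails for general positive definite matrices.

## VI. CONCLUDING REMARKS

For slowly varying Gaussian loads on a radial DC MG with bounded loss ratio, the worst-case gap between the algorithm of [1] and the KF has order $n^{1/6}$. Giving each line its own step size reduces it to a constant. The dependence of that constant on the loss ratio has been determined up to absolute factors.

The numerical constants in *Theorems 4.2–4.4* have not been optimized. The lower bounds of *Theorem 4.4* concern recursion (5), not algorithms with more states or nondiagonal gains. Meshed networks and load increments with nonzero mean are not covered.

## APPENDIX

We repeatedly use the fact that the solution of a stable Lyapunov equation is monotone in its forcing term. For (6), this follows from
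$$S=\int_0^\infty e^{-\Gamma Gt}(\Gamma^2+W)e^{-G\Gamma t}\,dt.\tag{12}$$

**Proof of *Lemma 3.1*:**

1) The process $Gx^*(k)$ is a random walk with increment covariance $\delta^2B$, observed in white noise. In an eigenbasis of $B$, the KF decouples. For an eigenvalue $\lambda$, the steady prediction variance $\pi(\lambda)$ solves $\pi^2=\delta^2\lambda(\pi+\sigma^2)$. Hence
$$\sigma\delta\sqrt\lambda\le\pi(\lambda)\le\sigma\delta\sqrt\lambda+\delta^2\lambda.$$
Now use $V_{\rm KF}=\operatorname{Tr}(K\pi(B)K)$.

2) The matrix $DG$ is similar to $G^{1/2}DG^{1/2}$, so stability forces $D\succ0$. The steady error covariance satisfies
$$\Sigma=(I-DG)\Sigma(I-GD)+\sigma^2D^2+\delta^2W.\tag{13}$$
With $D=\rho\Gamma$ and $\Sigma=\sigma\delta S_\rho$, this becomes
$$\Gamma GS_\rho+S_\rho G\Gamma=\Gamma^2+W+\rho\,\Gamma GS_\rho G\Gamma .$$
Monotonicity gives $S_\rho\succeq S$. For small $\rho$, the gain $\rho\Gamma$ is stabilizing. The linear system above is nonsingular at $\rho=0$, so $S_\rho\to S$. ∎

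**Proof of *Theorem 4.1*:**

Put $\Gamma=\mu I$ in (6), multiply by $K$, and take traces. This gives
$$2v(\mu I)=\mu\operatorname{Tr}K+\mu^{-1}\operatorname{Tr}(KW),$$
which proves the equality in (7). By (4) and $W\preceq K$,
$$L_{\rm com}^2\le(1+\vartheta)\frac{\operatorname{Tr}K\cdot\operatorname{Tr}K^2}{(\operatorname{Tr}K^{3/2})^2}.$$
The fraction is scale invariant, so normalize the eigenvalues by $\sum\kappa_i^{3/2}=1$. Let $t$ be the part of this sum coming from $\kappa_i>n^{-1/3}$. Splitting at this threshold and using Hölder's inequality,
$$\sum\kappa_i\le n^{1/3}(1-t)^{2/3}+n^{1/6},\qquad\sum\kappa_i^2\le t^{4/3}+n^{-1/6}.$$
Since $(1-t)^{2/3}t^{4/3}\le c_*^2$, the product is at most $n^{1/3}(c_*^2+3n^{-1/6})$. The converse is *Example 5.1*. ∎

**Proof of *Lemma 4.1*:**

Let $A=\Gamma^{1/2}G\Gamma^{1/2}$, with eigenvalues $\alpha_i$. In this proof, indices $i,j$ refer to an orthonormal eigenbasis of $A$. Write $S=\Gamma^{1/2}S'\Gamma^{1/2}$. Since $W=K-KRK\preceq K-rK^2$,
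$$AS'+S'A\preceq\Gamma+A^{-1}-rA^{-1}\Gamma A^{-1}.$$
Consequently,
$$v(\Gamma)=\operatorname{Tr}(\Gamma S')\le\sum_{i,j}\frac{\Gamma_{ij}^2}{\alpha_i+\alpha_j}+\sum_i\frac{\Gamma_{ii}}{2\alpha_i^2}-r\sum_{i,j}\frac{\Gamma_{ij}^2}{\alpha_i\alpha_j(\alpha_i+\alpha_j)}.\tag{14}$$
As $4/(\alpha_i+\alpha_j)\le1/\alpha_i+1/\alpha_j$, the first sum is at most $\frac12\operatorname{Tr}(A^{-1}\Gamma^2)=\frac12\operatorname{Tr}(\Gamma K)$. The second equals $\frac12\operatorname{Tr}(\Gamma^{-1}K^2)$.

For the third, let $X=\Gamma^{-1/2}K^3\Gamma^{-1/2}$. Then $\sum\Gamma_{ij}X_{ij}=\operatorname{Tr}K^3$ and $XA=\Gamma^{-1/2}K^2\Gamma^{1/2}$, so
$$\sum_{i,j}X_{ij}^2\alpha_i\alpha_j(\alpha_i+\alpha_j)=2\operatorname{Tr}\big((XA)^2A\big)=2\operatorname{Tr}(\Gamma K^3)\le2m\operatorname{Tr}K^3 .$$
By Cauchy–Schwarz, the third sum in (14) is at least $\operatorname{Tr}K^3/(2m)$. ∎

**Proof of *Theorem 4.2*:**

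Define $\chi(e,f)=C_{ef}/\sqrt{\nu_e\nu_f}$ and $p(e,f)=\chi(e,f)^2\le1$. The numbers $p(e,f)$ depend neither on $Z$ nor on the orientation of the lines, and
$$\beta_e=\sum_fp(e,f)\nu_f .$$

*Step 1: Two properties of radial networks.* First, if line $g$ separates line $e$ from line $f$, or equals one of them, then
$$\chi(e,f)=\chi(e,g)\chi(g,f).\tag{15}$$
Indeed, deleting row and column $g$ from $G$ leaves a block diagonal matrix, with one block for each side of $g$. Its inverse has entries $K_{ef}-K_{eg}K_{gf}/K_{gg}$, which must vanish across the blocks.

Second, if $\mathcal E_i$ is the set of lines at node $i$ and $e\in\mathcal E_i$, then
$$\sum_{f\in\mathcal E_i\setminus\{e\}}p(e,f)\le1.\tag{16}$$
To see this, orient $\mathcal E_i$ away from $i$ and let $b$ be its indicator vector. Then $G=G_0+Q_ibb^\top$, where $G_0\succ0$ is block diagonal with one block for each branch at $i$. For $f\in\mathcal E_i$, put
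$$\tau_f=(G_0^{-1})_{ff},\qquad w_f=\frac{\tau_f}{Q_i^{-1}+\sum_{g\in\mathcal E_i}\tau_g},$$
so that $\sum w_f<1$. The Sherman–Morrison formula gives $K_{ee}=\tau_e(1-w_e)$ and $K_{ef}^2=\tau_e\tau_fw_ew_f$ for $f\neq e$. Hence
$$p(e,f)=\frac{w_ew_f}{(1-w_e)(1-w_f)}\le\frac{w_f}{1-w_e},$$
and (16) follows.

*Step 2: Cells.* Root the tree at a leaf, so that every line except the top one has a parent line. Write $g\le e$ if $g$ is $e$ or an ancestor of $e$. Write $g\sim g'$ for distinct lines with the same parent. By (15), (16), and induction on the subtree,
$$\sum_{f\in\mathcal A}p(e,f)\le1\tag{17}$$
for every set $\mathcal A$ of pairwise incomparable lines $f\ge e$.

The *cell* with top line $t$ is $\{f\ge t:p(t,f)>1/2\}$. By (15) and (17), it is a downward path starting at $t$. Form the cell of the top line. Then repeatedly start a new cell at each uncovered line whose parent is covered. The cells partition the lines and form a rooted tree.

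For a cell $P$, let $t_P$ be its top line and $P^-$ its parent cell, and put
$$a_P=\sum_{e\in P}\nu_e,\qquad q_P=p(t_{P^-},t_P).$$
Let $\Pi$ be the matrix with entries $\Pi(P^-,P)=q_P$ and zeros elsewhere. Its column sums are at most $1/2$ by construction, and its row sums are at most $1$ by (17). Let $U=\sum_{j\ge0}\Pi^j$. By (15), $U(P,P')=p(t_P,t_{P'})$ whenever $t_P\le t_{P'}$.

Define also the symmetric matrix
$$E(P,P')=\sum_{g\in P,\;g'\in P',\;g\sim g'}p(g,g').$$
By (16), the line $g=t_P$ contributes at most $1$ to the sum of row $P$. Any other $g\in P$, with parent $g^-$, contributes at most $1-p(g^-,g)\le-\ln p(g^-,g)$. By (15), these logarithms add up to less than $\ln2$. Thus all row and column sums of $I+E$ are less than $2.7$.

*Step 3: A bound for $\beta_e$.* For $g\in P$, (15) gives
$$Y_g:=\sum_{f\ge g}p(g,f)\nu_f\le2\sum_{f\ge t_P}p(t_P,f)\nu_f\le2(Ua)_P .$$
Every line $f$ satisfies $f\ge e$, or $f\le e$, or $f\ge g'\sim g\le e$ for some $g,g'$. In the last case, $p(e,f)=p(e,g)p(g,g')p(g',f)$. Therefore
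$$\beta_e\le Y_e+\sum_{g\le e}p(g,e)\Big(\nu_g+\sum_{g'\sim g}p(g,g')Y_{g'}\Big).$$
If $e\in P$, $g\in P'$, and $g\le e$, then
$$p(g,e)=\frac{p(t_{P'},e)}{p(t_{P'},g)}\le2U(P',P).$$
So $\beta_e\le\big(2Ua+2U^\top a+4U^\top EUa\big)_P$. Since $U\ge I$ entrywise,
$$\beta_e\le(Ta)_P\quad\text{for }e\in P,\qquad T:=4U^\top(I+E)U.\tag{18}$$

*Step 4: Two estimates for $T$.* The interpolation inequality $\|X\|_{3/2}\le\|X\|_1^{2/3}\|X\|_\infty^{1/3}$ gives $\|\Pi\|_{3/2}\le2^{-2/3}$ and $\|\Pi^\top\|_{3/2}\le2^{-1/3}$. Hence
$$\|T\|_{3/2}\le\frac{4\cdot2.7}{(1-2^{-1/3})(1-2^{-2/3})}<144.\tag{19}$$

For (11) we also need an estimate in $\ell^1$. Let $\psi(t)=\min\{1,\sqrt t\}$ and $h(t)=\sqrt t/(1+\sqrt t)$. The derivative of $th(t)$ lies in $[0,1]$. For a vector $c\ge0$, the vector $z=U^\top c$ satisfies $z_P=c_P+q_Pz_{P^-}$, with no second term at the root. Since $q_P\le1/2$,
$$z_Ph(z_P)\le c_P+q_Pz_{P^-}h(z_{P^-}/2).$$
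Summing over $P$ and using the row sums of $\Pi$, we obtain
$$\sum_Pz_P\big(h(z_P)-h(z_P/2)\big)\le\|c\|_1.$$
The function
$$t\big(h(t)-h(t/2)\big)=\frac{(\sqrt2-1)t^{3/2}}{(1+\sqrt t)(\sqrt2+\sqrt t)}$$
is increasing and is at least $t^{3/2}/12$ on $[0,1]$. It is thus at least $\psi(t)^3/12$ for all $t\ge0$. Since $\|U\|_1\le2$, it follows that for every $b\ge0$,
$$\sum_P\psi\big((Tb)_P\big)^3\le12\,\|4(I+E)Ub\|_1\le7^3\|b\|_1.\tag{20}$$

*Step 5: Upper bounds by cell masses.* By (18), (19), and Hölder's inequality,
$$\sum_e\nu_e\sqrt{\beta_e}\le\|a\|_{3/2}\|Ta\|_{3/2}^{1/2}\le12\sum_Pa_P^{3/2}.\tag{21}$$
For (11), replace $C$ by $C/m^2$, so that $m=1$. Write $a=a'+a''$, where $a'$ keeps the entries that are at most $1$. Put $A'=\|a'\|_{3/2}^{3/2}$ and $A''=\|a''\|_1$. Subadditivity of $\psi$, Hölder's inequality, (19), and (20) give
$$\begin{aligned}\sum_e\nu_e\psi(\beta_e)&\le A''+\sum_Pa'_P\sqrt{(Ta')_P}+\sum_Pa'_P\,\psi\big((Ta'')_P\big)\\&\le A''+12A'+7(A')^{2/3}(A'')^{1/3}\\&\le17(A'+A'')=17\sum_Pa_P\psi(a_P).\end{aligned}\tag{22}$$

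*Step 6: From cell masses to eigenvalues.* Let $\xi_P$ be the unit vector supported on $P$ with entries $\operatorname{sign}(\chi(t_P,e))\sqrt{\nu_e/a_P}$. By (15),
$$\xi_P^\top C\xi_P=\frac1{a_P}\sum_{e,f\in P}\nu_e\nu_f|\chi(e,f)|\ge\frac{a_P}{\sqrt2}.$$
The vectors $\xi_P$ are orthonormal. For any nonnegative increasing convex function $\varphi$, Jensen's inequality therefore gives
$$\sum_P\varphi(a_P/\sqrt2)\le\sum_P\xi_P^\top\varphi(C)\xi_P\le\sum_i\varphi(\kappa_i).$$
Taking $\varphi(t)=t^{3/2}$ and using (21) proves (10), since $12\cdot2^{3/4}<21$.

Next take $\varphi(t)=\int_0^t\psi$. Then $\frac23t\psi(t)\le\varphi(t)\le t\psi(t)$, and so $t\psi(t)\le\frac32\,2^{3/4}\varphi(t/\sqrt2)$. With (22), this proves (11), since $17\cdot\frac32\cdot2^{3/4}<43$. ∎

**Proof of *Theorem 4.3*:**

1) Combine (9), (10) with $Z=I$, and (4).

2) Let $\hat B=R^{-1/2}BR^{-1/2}$, $\hat G=I+\hat B$, and $\hat K=\hat G^{-1}=R^{1/2}KR^{1/2}$. Define $\hat W$, $\hat v$, and $\hat v_*$ from these matrices. Apply *Theorem 4.2* with $C=\hat K$, and put
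$$m=(1+\vartheta)^{-1/4},\qquad\hat\Gamma_e=\min\{m,\sqrt{\beta_e}\}.$$
Let $\eta_i=1-\kappa_i$. Since $\hat B\succeq I/\vartheta$, we have $\eta_i\ge m^4$. Moreover, $\hat v_*=\sum f_i$, where $f_i=\sqrt{\eta_i}\,\kappa_i^{3/2}$.

For each line, $\beta_e(1/\hat\Gamma_e-1/m)\le\hat\Gamma_e$. Thus (8) with $r=1$, followed by (11), gives
$$\hat v(\hat\Gamma)\le\sum_e\nu_e\hat\Gamma_e+\frac{\operatorname{Tr}(\hat K^2-\hat K^3)}{2m}\le43\sum_i\kappa_i\min\{m,\sqrt{\kappa_i}\}+\frac1{2m}\sum_i\eta_i\kappa_i^2 .$$
Here $\eta_i\kappa_i^2=f_i\sqrt{\eta_i\kappa_i}\le f_i/2$. If $\eta_i\ge1/2$, then $\kappa_i^{3/2}\le\sqrt2f_i$. Otherwise $\kappa_i>1/2$, and $m\kappa_i=mf_i/\sqrt{\eta_i\kappa_i}\le\sqrt2f_i/m$. Therefore
$$\hat v(\hat\Gamma)\le\big(43\sqrt2+\tfrac14\big)\hat v_*/m\le62\,\hat v_*/m .$$

It remains to undo the scaling. Let $r_-$ and $r_+$ be the smallest and largest resistances, and take $\Gamma=\sqrt{r_-}\,\hat\Gamma R^{-1}$. By (6), the matrix $\hat S=\sqrt{r_-}\,R^{1/2}SR^{1/2}$ satisfies
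$$\hat\Gamma\hat G\hat S+\hat S\hat G\hat\Gamma=r_-R^{-1}\hat\Gamma^2+\hat W\preceq\hat\Gamma^2+\hat W.$$
Hence $v(\Gamma)\le r_-^{-3/2}\hat v(\hat\Gamma)$.

For $X=R^{-1/2}B^{1/2}R^{-1/2}$, we have $\hat B=XRX\preceq r_+X^2$, so $\hat B^{1/2}\preceq\sqrt{r_+}\,X$. Thus
$$v_*=\operatorname{Tr}(R^{-1}\hat KX\hat K)\ge r_+^{-3/2}\hat v_*.$$
These estimates prove the bound. For $R=rI$, the gain $\Gamma$ is the stated one.

3) Now $A=D^{1/2}GD^{1/2}$ has eigenvalues $\alpha_i\in(0,1]$, so $D$ is stabilizing. Replace $W$ by $K\succeq W$ in (13), and solve in an eigenbasis of $A$ as in *Lemma 4.1*. This gives
$$V(D)\le\sigma^2\sum_{i,j}\frac{D_{ij}^2}{\alpha_i+\alpha_j-\alpha_i\alpha_j}+\delta^2\sum_i\frac{D_{ii}}{\alpha_i^2(2-\alpha_i)}\le\sigma^2\operatorname{Tr}(DK)+\delta^2\operatorname{Tr}(D^{-1}K^2),$$
where we used $\alpha_i\alpha_j\le(\alpha_i+\alpha_j)/2$.

We have $D_e\le\rho\Gamma_e^\circ$ and $1/D_e\le1/(\rho\Gamma_e^\circ)+\|G\|$. Hence
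$$V(D)\le2\sigma\delta\Phi+\delta^2\|G\|\operatorname{Tr}K^2.$$
Now apply (10), (4), and *Lemma 3.1*. Since $\Gamma^\circ_e\le\|K\|^{1/2}$, the stated condition on $\rho$ gives $D=\rho\Gamma^\circ$, and then the last term does not arise. ∎

**Proof of *Theorem 4.4*:**

In both examples, orient the lines away from the hub.

1) Let $N=\lfloor\vartheta_0\rfloor$, and take lines $0,\dots,N$, with coordinate vectors $\mathbf e_0,\dots,\mathbf e_N$. The hub has weight $Q_i=1$. Line $0$ has resistance $1$ and leaf weight $1/N$. Every other line has resistance $N$ and leaf weight $1$. Then
$$B=\operatorname{diag}(1/N,1,\dots,1)+\mathbf 1\mathbf 1^\top,\qquad R\preceq NB,$$
and $G=\Lambda+\mathbf 1\mathbf 1^\top$ with $\Lambda=\operatorname{diag}(1+1/N,N+1,\dots,N+1)$. Put $\zeta=(0,1/N,\dots,1/N)^\top$. By Sherman–Morrison,
$$w:=K\mathbf 1=w_0(\mathbf e_0+\zeta),\qquad w_0=\frac N{3N+1}\in\Big[\frac14,\frac13\Big),\qquad K\mathbf e_j=\frac{\mathbf e_j-w}{\Lambda_j}.$$

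We first bound $v_*=\sum_j|K\mathbf e_j|_*^2$, where the norm $|\cdot|_*$ is defined by
$$|z|_*^2=z^\top B^{1/2}z\le\|z\|(z^\top Bz)^{1/2}.$$
This inequality shows that $|\zeta|_*^2$ and $|\mathbf e_0-\zeta|_*^2$ are at most $2/\sqrt N$. Also
$$\mathbf e_0-w=(1-w_0)(\mathbf e_0-\zeta)+(1-2w_0)\zeta,$$
with positive coefficients whose sum is at most $5/4$. Hence $|K\mathbf e_0|_*^2\le4/\sqrt N$. For $j\ge1$, we have $\|K\mathbf e_j\|\le2/N$ and $W_{jj}\le K_{jj}\le1/N$. So $|K\mathbf e_j|_*^2\le2N^{-3/2}$, and $v_*\le6/\sqrt N$.

Now fix any $\Gamma$. Since $W\succeq ww^\top$, (12) gives $v(\Gamma)\ge S_{00}\ge\int_0^\infty(f_1^2+f_2^2)\,dt$, where
$$f_1(t)=\mathbf e_0^\top e^{-\Gamma Gt}\Gamma\mathbf e_0,\qquad f_2(t)=\mathbf e_0^\top e^{-\Gamma Gt}w .$$
By Cauchy–Schwarz, the Laplace transform $\tilde f$ of any $f$ satisfies $\int_0^\infty f^2\ge2s\tilde f(s)^2$ for $s>0$. Since $G_{00}\le3$,
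$$\tilde f_1(s)=\big[(s\Gamma^{-1}+G)^{-1}\big]_{00}\ge\frac1{s/\Gamma_0+3}.$$
By Sherman–Morrison again,
$$s\tilde f_2(s)=w_0-\mathbf e_0^\top(s\Gamma^{-1}+G)^{-1}\mathbf 1\ge\frac14-\frac1{s/\Gamma_0+1}.$$
Choose $s=3\Gamma_0$ for $f_1$ and $s=7\Gamma_0$ for $f_2$. Then
$$v(\Gamma)\ge\frac{\Gamma_0}6+\frac1{224\,\Gamma_0}>\frac1{20}.$$
Thus $L_{\rm line}\ge\sqrt N/120\ge\sqrt{\vartheta_0}/170$.

2) Take $N=\lceil\sqrt{\vartheta_0}\rceil$ lines, $R=I$, hub weight $1/N$, and leaf weights $1/\vartheta_0$. Then $B=I/\vartheta_0+\mathbf 1\mathbf 1^\top/N$, so $\vartheta\le\vartheta_0$ and $G\preceq3I$. Summing $\sqrt\lambda/(1+\lambda)^2$ over the eigenvalues of $B$ gives
$$v_*\le\frac{N-1}{\sqrt{\vartheta_0}}+\frac14\le\frac54 .$$
The matrices $K$ and $B$ commute, so $W\succeq B/9$ and $W_{ee}\ge1/(9N)$. Multiplying (6) by $\Gamma^{-1}$ and taking traces,
$$6v(\Gamma)\ge2\operatorname{Tr}(GS)=\sum_e\Big(\Gamma_e+\frac{W_{ee}}{\Gamma_e}\Big)\ge\frac{2\sqrt N}3 .$$
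Hence $L_{\rm line}\ge4\sqrt N/45\ge\vartheta_0^{1/4}/12$. ∎
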